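# A Series–Parallel Criterion for Convexity of the Stackelberg Barrier Method in Min–Max Problems with a Linear Lower Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the maximizer of a convex min–max problem is smoothed by a barrier, the minimizer may work with the augmented objective or with the payoff actually incurred. We ask when the second choice preserves convexity. The maximizer is assumed to solve a linear program over a fixed polytope, with costs affine in the minimizer's variables, and the barrier has one weighted term for each inequality. For the logarithmic and inverse power barriers, convexity is preserved for all weights if and only if the slacks are, up to scaling, the arc flows of a two-terminal series–parallel network. The two-level problem then becomes one explicit convex program. For every other system, whatever barrier terms are used, some weights and payoffs produce local minimizers that converge to the minimizer's worst strategy. On $N$ copies of any such rational system, with a power barrier of integer order and weights in the input, the minimizer's gain is NP-hard to approximate within $N^{1-\delta}$. For systems without repeated hyperplanes, we also determine all barrier terms that preserve convexity under every weighting and scaling.**

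## I. Introduction

Shimizu and Aiyoshi [1] solve a Stackelberg problem by letting the follower optimize an objective augmented with a barrier [2]. The leader keeps the original objective. They treat the min–max problem as a special case, but make one change there: the leader's objective is augmented as well. Thus a min–max problem has two barrier approximations. The augmented one preserves convexity when the players' constraints are separate. The other, which we call the Stackelberg approximation, gives the best strategy against an opponent who really follows the barrier response. Our question is when it too is convex.

Recent work on barrier smoothing of bilevel programs [3]–[5] is concerned with approximation errors and stationary points. The work closest to our question is in game theory. With entropy in place of a barrier, the two approximations become the quantal Nash and quantal Stackelberg equilibria of Milec *et al.* [6]. They show that the latter problem has several local optima in a small zero-sum matrix game, and that it is NP-hard in zero-sum extensive-form games against a counterfactual logit response. Efficient methods exist for special classes such as security games [7], and a Dinkelbach-type global method is given in [8].

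We show that for barriers the answer is decided by the combinatorics of the maximizer's constraints. Series–parallel systems give a convex program (Theorem 1). They include the strategy sets of all matrix games and of all extensive-form games with perfect recall. Every other system has weights for which the method fails (Theorems 2 and 3). Theorem 4 classifies the barrier terms. We know of no earlier form of these results.

The combinatorial ingredient is classical. Lemma 1 is essentially Brylawski's characterization of series–parallel matroids [9], written in coordinates; for graphs it goes back to Duffin [10]. Series–parallel networks play an analogous role for Braess's paradox [11], and matroid invariants have been used to study the central path in [12].

## II. Formulation of the Two Approximate Problems

Let $A\in R^{m\times n}$, $n\ge1$, have rows $a_i^T$, and put $s(y)=b-Ay$. Consider

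$$\min_{x\in X}\ \max_{y\in Y} f(x,y),\qquad Y=\{y\mid s(y)\ge0\}, \tag{1}$$

together with a barrier having positive weights $w_i$,

$$\phi(y)=\sum_{i=1}^m w_i\theta_i(s_i(y)). \tag{2}$$

The following assumptions hold throughout.

a) $Y$ is bounded, and $s(y^\circ)>0$ for some $y^\circ$.

b) $X$ is compact and convex, and $f(x,y)=f_0(x)+z(x)^Ty$, where $f_0$ is continuous and convex and $z(\cdot)$ is affine.

c) Each $\theta_i$ is of class $C^3$ on $(0,\infty)$, with $\theta_i'<0$, $\theta_i''>0$ and $\theta_i(0+)=+\infty$.

We call $\phi$ a *power barrier of order* $p\ge1$ if $\theta_i'(s)=-s^{-p}$ for all $i$. Order 1 is the logarithmic barrier, and order 2 is the inverse barrier of SUMT.

Unlike [1], we do not have strict concavity of $f$ in $y$. Nevertheless $P^r=f-r\phi$ has a unique maximizer $\hat y^r(x)$ for each $r>0$, because $\nabla^2\phi$ is positive definite. The Stackelberg and augmented approximations are, respectively,

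$$\min_{x\in X} f(x,\hat y^r(x)), \tag{3}$$

$$\min_{x\in X} P^r(x,\hat y^r(x)). \tag{4}$$

They correspond to problems (12) and (30) of [1].

Let $\eta(z)$ maximize $z^Ty-\phi(y)$. This map is the inverse of $\nabla\phi$ and is of class $C^2$. Define

$$h(z)=\max_{y\in Y}z^Ty,\qquad U(z)=z^T\eta(z),\qquad V(z)=U(z)-\phi(\eta(z)).$$

The objectives of (3) and (4) are $f_0(x)+rU(z(x)/r)$ and $f_0(x)+rV(z(x)/r)$. The function $V$ is a supremum of affine functions, so (4) is convex. The objective of (3) is convex for all data satisfying b) exactly when $U$ is convex.

We shall use the implication

$$U\text{ convex}\ \Longrightarrow\ \nabla U(z)\in Y\text{ for all }z. \tag{5}$$

Indeed, convexity gives $U(z)+\nabla U(z)^T(tz'-z)\le U(tz')\le th(z')$ for $t>0$. Letting $t\to\infty$ gives $\nabla U(z)^Tz'\le h(z')$ for every $z'$.

## III. A Convex Program for Series–Parallel Constraints

The affine space $\mathcal S=s(R^n)\subset R^m$ is the *slack space*. We call the system *series–parallel* if, up to the order of the coordinates, $\mathcal S$ can be built from single positive points of $R^1$ by two operations:

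- the series composition $\mathcal S_1\times\mathcal S_2$;
- the parallel composition, which is the affine hull of $(\mathcal S_1\times\{0\})\cup(\{0\}\times\mathcal S_2)$.

Up to positive scaling of coordinates, these are the spaces of signed unit flows in two-terminal series–parallel networks. Simplices, boxes and the pyramid over a square are examples. So is the sequence form [13] of a player with perfect recall: an information set is the parallel composition of its actions, and an action is an arc in series with the information sets that immediately follow it. Redundant inequalities count, since they appear in the barrier.

A *basis* is a set $B$ of $n$ indices whose vectors $a_i$ are independent. The point with $s_i=0$ for $i\in B$ is a *basic solution*. The slack vectors of the basic solutions are exactly the points of $\mathcal S$ with minimal support.

The first lemma uses two facts about the beta invariant of a matroid.

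1) (Crapo [14].) The number $\beta(M)$ is a nonnegative integer, and $\beta(M)=\beta(M\setminus e)+\beta(M/e)$ if $e$ is neither a loop nor a coloop. If $M$ has at least two elements, then $\beta(M)=0$ exactly when $M$ is disconnected.

2) (Zaslavsky [15].) Let $A$ have rank $n\ge1$, and let $M$ be the matroid of the nonzero affine functions $s_0\equiv1,s_1,\dots,s_m$. Then the hyperplanes $\{s_i=0\}$ cut out exactly $\beta(M)$ bounded regions.

*Lemma 1:* The system is series–parallel if and only if every basic solution belongs to $Y$.

*Proof (Effect of the Compositions):* In this proof we allow $n=0$. By a) and Stiemke's lemma, there is $\ell>0$ with $\ell^Ts=1$ on $\mathcal S$.

The points of minimal support in a series composition are the pairs of such points. With vectors $\ell^1,\ell^2$ for the two parts, a parallel composition equals

$$\{(s^1,s^2)\mid s^k\in\operatorname{span}\mathcal S_k,\ (\ell^1)^Ts^1+(\ell^2)^Ts^2=1\}.$$

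One of the two summands is nonzero, say the first. Then $(s^1/(\ell^1)^Ts^1,\,0)$ also belongs to this space, and its support is no larger. Hence the points of minimal support are those of the two parts, padded with zeros.

It follows that all basic solutions of a composition are feasible if and only if the same holds for both parts. This proves necessity.

*(Decomposition):* For sufficiency we use induction on $m$. If $n=0$, then $\mathcal S$ is a series composition of positive points. Let $n\ge1$, so that $m\ge2$.

The closure of a bounded region is a convex hull of basic solutions, and so lies in $Y$. Thus $\beta(M)=1$. The element $s_0=\ell^Ts$ is neither a loop nor a coloop. By 1), either $M/s_0$ or $M\setminus s_0$ is disconnected.

The matroid $M/s_0$ is that of the rows of $A$. If it is disconnected, the column space of $A$ is a product over a partition of the coordinates, and $\mathcal S$ is a series composition.

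The matroid $M\setminus s_0$ is that of the rows of $(b,-A)$. If it is disconnected, then $\operatorname{span}\mathcal S=L_1\times L_2$. Writing $\ell=(\ell^1,\ell^2)$, we see that $\mathcal S$ is the parallel composition of the spaces $\{s\in L_k\mid(\ell^k)^Ts=1\}$.

In either case each part contains a positive point, has a bounded nonnegative portion, and has only feasible basic solutions. The induction hypothesis applies. ∎

*Corollary 1:* If the system is series–parallel and all $D_i>0$, the unconstrained minimizer of $\sum_iD_is_i(y)^2$ belongs to $Y$.

*Proof:* By the formulas of Cramer and Cauchy–Binet, this minimizer is a convex combination of the basic solutions, with coefficients proportional to $(\det A_B)^2\prod_{i\in B}D_i$; see [16]. Apply Lemma 1. ∎

The follower's optimality conditions are nonlinear equations. Corollary 1 allows us to relax them to convex inequalities without changing the value.

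*Theorem 1:* Let the system be series–parallel, let $\phi$ be a power barrier of order $p\ge1$ with any weights, and put $q=1-1/p$. For every $r>0$ and $x\in X$, the value $f(x,\hat y^r(x))$ is the minimum over $(y,\nu,\mu)$ of

$$f_0(x)+(1-q)\,b^T\nu+q\,b^T\mu-\sum_i(rw_i)^{1-q}\mu_i^{\,q} \tag{6a}$$

subject to

$$A^T\nu=A^T\mu=z(x),\qquad \mu\ge0, \tag{6b}$$

$$s_i(y)>0,\qquad \nu_i\ge rw_i\,s_i(y)^{-p}\qquad(i=1,\dots,m), \tag{6c}$$

where $\mu_i^0=1$. Consequently the objective of (3) is convex, and (3) is equivalent to the convex program of minimizing (6) jointly in $x\in X$ and $(y,\nu,\mu)$.

*Proof (Attainment):* Write $\hat y=\hat y^r(x)$, $s=s(\hat y)$ and $\lambda_i=rw_is_i^{-p}$. Stationarity gives $A^T\lambda=z(x)$. Hence $(\hat y,\lambda,\lambda)$ is feasible, and its value is

$$f_0(x)+\lambda^T(b-s)=f(x,\hat y).$$

*(Lower Bound):* Put $D_i=\lambda_i/s_i$, and let $\tilde s$ be the slack vector of the minimizer in Corollary 1. Then $\tilde s\ge0$ and $\sum_iD_i\tilde s_ia_i=0$.

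Let $(y,\nu,\mu)$ be feasible. The tangent inequality for $s^{-p}$ gives $\nu_i-\lambda_i\ge pD_i\,a_i^T(y-\hat y)$. Since $A^T(\nu-\lambda)=0$,

$$b^T(\nu-\lambda)=\tilde s^T(\nu-\lambda)\ge p\sum_iD_i\tilde s_i\,a_i^T(y-\hat y)=0. \tag{7}$$

The weighted arithmetic–geometric mean inequality gives

$$(rw_i)^{1-q}\mu_i^{\,q}=(\lambda_is_i)^{1-q}(\mu_is_i)^q\le(1-q)\lambda_is_i+q\mu_is_i. \tag{8}$$

By (7) and (8), the value (6a) is at least

$$f_0(x)+(1-q)\lambda^T(b-s)+q\mu^T(b-s)=f(x,\hat y).$$

Finally, (6) is jointly convex in all its variables, and partial minimization preserves convexity. ∎

For $p=1$ the variable $\mu$ can be dropped. For $p=1$ or $2$, with $X$ a polytope and $f_0$ linear, (6) is a second-order cone program with $O(m)$ three-dimensional cones.

*Corollary 2:* In Theorem 1, let $p$ be a fixed integer, $X$ a polytope given by inequalities, $f_0$ linear, and all data rational. Then (3) can be solved globally to additive accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

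*Proof:* The ellipsoid method minimizes a convex function over a rational polytope in this time if the function can be evaluated to any precision in polynomial time and has a Lipschitz constant of size $2^{\mathrm{poly}}$ [17]. The Lipschitz bound follows from (5).

For the evaluation, use the identity

$$\sum_irw_is_i^{-p}\,(s_i(y^\circ)-s_i)=z(x)^T(\hat y-y^\circ),$$

with $y^\circ$ of polynomial size. A negative term has $s_i>s_i(y^\circ)$, so it is at least $-2^{\mathrm{poly}}$. Every term is therefore at most $2^{\mathrm{poly}}$, which gives $s_i\ge2^{-\mathrm{poly}}$ for all $i$. On the polytope defined by these bounds, $\phi$ is $2^{\mathrm{poly}}$-Lipschitz and $2^{-\mathrm{poly}}$-strongly convex. Hence the same method computes $\hat y$ to any precision. ∎

In particular, an optimal commitment against a power barrier opponent in a zero-sum game with perfect recall can be approximated in polynomial time. The barrier here acts on the sequence form. This is a different response from the one for which [6] proves hardness.

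## IV. Failure of the Method for All Other Constraints

Given a vector $z$, define for $t\ge0$

$$g(t)=th(z)-U(tz)=t\,\big(h(z)-z^T\eta(tz)\big)\ge0.$$

This is what the maximizer loses by following the barrier response when the stakes are $t$. If $U$ is convex, then $g$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. We show that an infeasible basic solution lets $g$ rise and then fall almost to zero.

*Lemma 2:* Suppose that the system is not series–parallel. There are a vector $z$, an index set $T$, weights $w_i$ for $i\in T$, and $c>0$ with the following property. If all other weights equal a sufficiently small $\epsilon>0$, then

$$g(1/2)\ge c,\qquad \max_{2\le t\le4}g(t)=o(1)\quad(\epsilon\to0).$$

For a power barrier of order $p$, the last quantity is $O(\epsilon^{1/(p+1)})$. If in addition $p$ is an integer and $A,b$ are rational, then $z$ and the $w_i$, $i\in T$, can be taken rational.

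*Proof (Choice of the Data):* By Lemma 1 there is a basis whose slacks vanish together at no point of $Y$. Let $T$ be a minimal subset of it with this property. The polytope $s_T(Y)\subset R_+^T$ does not contain $0$. By minimality, it contains a positive multiple of each unit vector.

Let $\sigma$ be the first point of $s_T(Y)$ on the segment from $0$ to $s_T(y^\circ)$. Then $\sigma>0$. Some defining inequality $\lambda^T\sigma'\ge\omega$ of $s_T(Y)$ is tight at $\sigma$ and violated just before it on the segment. Thus $\omega=\lambda^T\sigma>0$. Applying the inequality to the multiples of the unit vectors shows that $\lambda>0$.

Put $z=\sum_{i\in T}\lambda_ia_i$, which is nonzero because these $a_i$ are independent. Choose $y^*\in Y$ with $s_T(y^*)=\sigma$. Since $z^Ty=\lambda^Tb_T-\lambda^Ts_T(y)$, the point $y^*$ maximizes $z^Ty$ on $Y$. Set

$$w_i=-\lambda_i/\theta_i'(\sigma_i)\quad(i\in T),\qquad \phi_T=\sum_{i\in T}w_i\theta_i(s_i).$$

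Then $\phi_T$ is smooth near $y^*$, and $\nabla\phi_T(y^*)=z$. In the rational case all these choices can be made rationally.

*(Estimates):* Define the nonnegative functions

$$e(y)=z^T(y^*-y),\qquad Q(y)=\phi_T(y)-\phi_T(y^*)-z^T(y-y^*).$$

Let $\psi$ be $\sum_{i\notin T}\theta_i(s_i)$ plus a constant that makes it nonnegative on $\operatorname{int}Y$. The point $\eta(tz)$ minimizes

$$J_t(y)=(t-1)e(y)+Q(y)+\epsilon\psi(y),$$

and $g(t)=t\,e(\eta(tz))$. For $0<\delta\le1$ put $y_\delta=y^*+\delta(y^\circ-y^*)$. Then $e(y_\delta)=\delta e(y^\circ)>0$ and $Q(y_\delta)=O(\delta^2)$.

For $t=1/2$, fix $\delta$ so that $2c:=e(y_\delta)/2-Q(y_\delta)>0$. For small $\epsilon$,

$$-g(1/2)\le J_{1/2}(\eta(z/2))\le-2c+\epsilon\psi(y_\delta)\le-c.$$

For $2\le t\le4$ and every $\delta\in(0,1]$,

$$g(t)/4\le J_t(\eta(tz))\le K\delta+\epsilon\psi(y_\delta),$$

with $K$ independent of $t,\delta,\epsilon$. Let first $\epsilon$ and then $\delta$ tend to zero. For a power barrier, $s(y_\delta)\ge\delta s(y^\circ)$ gives $\psi(y_\delta)=O(\delta^{-p})$, and we take $\delta=\epsilon^{1/(p+1)}$. ∎

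*Theorem 2:* Suppose that the system is not series–parallel, and let $\theta_1,\dots,\theta_m$ be any terms satisfying c). Then there are weights for which $U$ is not convex. For these weights there are a problem (1) with $X=[0,1]$ and a number $t^*\in(0,2)$ such that:

i) $\max_{y\in Y}f(x,y)$ is linear and strictly decreasing in $x$;

ii) $x^r=t^*r$ is a local minimizer of (3) for every $r\le1/2$.

Thus $x^r$ converges to the minimizer's worst strategy as $r\to0$.

*Proof:* By Lemma 2, fix $\epsilon$ so that $g(1/2)>g(2)$. Then $g$ is not nondecreasing, so $U$ is not convex.

Choose $\gamma>0$ so small that $G(t)=g(t)+\gamma t$ satisfies $G(1/2)>G(2)$. Since also $G(1/2)>0=G(0)$, the maximum of $G$ on $[0,2]$ is attained at an interior point $t^*$. Let

$$f(x,y)=x\,(z^Ty-h(z)-\gamma).$$

Then $\max_yf(x,y)=-\gamma x$ and $f(x,\hat y^r(x))=-rG(x/r)$, which gives both statements. ∎

Theorems 1 and 2 prove the criterion: for each order $p\ge1$, the function $U$ is convex for all weights if and only if the system is series–parallel. When $p>1$, a change of weights is the same as a rescaling of the inequalities. So the failure also occurs for the unweighted inverse barrier, after a change of units in the constraints.

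The same construction makes global solution hard. Following [6], define the *gain* as

$$\Gamma=\min_{x\in X}\max_{y\in Y}f(x,y)-\min_{x\in X}f(x,\hat y^r(x)).$$

*Theorem 3:* Fix a rational system that is not series–parallel, an integer $p\ge1$, and $\delta\in(0,1)$. Consider instances in which the maximizer's constraints are $N$ copies of this system in disjoint variables, $\phi$ is a power barrier of order $p$, and $r=1$. The input consists of the weights, a polytope $X$, and linear maps $f_0$ and $z(\cdot)$, all rational. It is NP-hard to approximate $\Gamma$ within a factor $N^{1-\delta}$.

*Proof:* For every $\delta'>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $N$ vertices within $N^{1-\delta'}$ [18]. Given such a graph, give each copy the weights of Lemma 2. We can take $1/\epsilon$ to be an integer of size $O(N^{p+1})$ for which $g(1/2)\ge c$ and $g\le1/N$ on $[2,4]$. Let

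$$X=\{x\in[0,4]^N\mid x_j+x_k\ge4\text{ for every edge }jk\},$$

$$f(x,y)=\sum_{j=1}^Nx_j\,(z^Ty^j-h(z)).$$

Then $\max_yf(x,y)=0$ for all $x\in X$, and $\Gamma=\max_{x\in X}\sum_jg(x_j)$.

Taking $x_j=1/2$ on a largest independent set and $x_j=4$ elsewhere gives $\Gamma\ge c\alpha$. Conversely, for any $x\in X$ the vertices with $x_j<2$ are independent. Each of them contributes at most $K'=2(h(z)+h(-z))$, and the other vertices contribute at most 1 in total. Therefore

$$c\alpha\le\Gamma\le(K'+1)\alpha.$$

The constants do not depend on the graph, so the claim follows by taking $\delta'=\delta/2$. ∎

## V. An Application to the Choice of the Barrier

It remains to ask whether other barrier terms work as well as the powers. An inequality can be rescaled without changing $Y$. For a single term $\theta$ satisfying c), we therefore consider all the barriers

$$\phi(y)=\sum_iw_i\,\theta(c_is_i(y)),\qquad w_i,c_i>0. \tag{9}$$

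We add one assumption.

d) All $a_i$ are nonzero, and the hyperplanes $\{s_i=0\}$ are distinct.

The system is a *product of simplices* if, after an affine change of variables, it splits into blocks in disjoint variables, each having one more inequality than variables.

We first compute the derivatives of $U$. Put

$$\pi(t)=-\frac{\theta'(t)}{t\,\theta''(t)},\qquad \kappa(t)=\frac{\theta'(t)\theta'''(t)}{\theta''(t)^2}.$$

Differentiation shows that $-\theta'$ is convex exactly when $\kappa\ge0$, and that $-1/\theta'$ is convex exactly when $\kappa\le2$. At $y=\eta(z)$ let

$$t_i=c_is_i(y),\qquad D_i=w_ic_i^2\theta''(t_i),\qquad \rho_i=\pi(t_i)s_i(y).$$

Then $z=\sum_iD_i\rho_ia_i$ and $H:=\nabla^2\phi(y)=\sum_iD_ia_ia_i^T$. Let $d=H^{-1}z$. Since $\nabla\eta=H^{-1}$, we obtain

$$\nabla U(z)=y+d, \tag{10}$$

$$H\,\nabla^2U(z)\,H=2H-\nabla^3\phi(y)[d]=\sum_iD_i\Big(2-\kappa(t_i)\frac{a_i^Td}{\rho_i}\Big)a_ia_i^T. \tag{11}$$

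By the choice of $w$, $c$ and $z$, the interior point $y$ and the positive numbers $t_i,D_i$ can be prescribed independently.

Two special cases will be needed. First, if $D_i=1$ on a basis $B$ and $D_i\to0$ elsewhere, then $d$ converges, and

$$a_i^Td\to\rho_i\qquad(i\in B). \tag{12}$$

Second, in a block of a product of simplices the only linear relation among the $a_i$, up to a factor, is $\sum_i\ell_ia_i=0$ with $\ell>0$. Since $\sum_iD_i(\rho_i-a_i^Td)a_i=0$, it follows that

$$\rho_i-a_i^Td=\frac{\ell_i}{D_i}\cdot\frac{\sum_j\ell_j\rho_j}{\sum_j\ell_j^2/D_j}>0, \tag{13}$$

where the sums run over the block.

*Theorem 4:* Under d), the function $U$ is convex for every barrier (9) if and only if one of the following holds:

i) the system is a product of simplices, and both $-\theta'$ and $-1/\theta'$ are convex;

ii) the system is series–parallel, and $-\theta'(s)$ is a positive multiple of $s^{-p}$ for some $p\ge1$.

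*Proof (Sufficiency):* Case ii) is Theorem 1. In case i) we have $0\le\kappa\le2$, and $a_i^Td/\rho_i<1$ by (13). So every coefficient in (11) is nonnegative.

*(Necessity, with a Degenerate Vertex):* Suppose that $U$ is always convex. The system is series–parallel by Theorem 2. By (5), (10) and (12), for every basis $B$ and all $t_i>0$, the point $y'$ defined by

$$s_i(y')=(1-\pi(t_i))\,s_i(y)\qquad(i\in B) \tag{14}$$

belongs to $Y$. This holds for interior $y$, and by continuity for every $y\in Y$.

Assume that the set $Z$ of constraints active at some vertex $v$ has more than $n$ elements. Each slack in $Z$ increases along some edge leaving $v$. If only one of them increased along each edge, the range of $A_Z$ would contain every unit vector of $R^Z$, which is impossible. Hence two slacks $j,k\in Z$ increase along the same edge.

Take $y\ne v$ on this edge, and let $E$ consist of $n-1$ independent constraints active on the whole edge. Then $E\cup\{j\}$ is a basis. Its slacks and $s_k$ all vanish at $v$, so there is an identity

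$$s_k=\alpha_js_j+\sum_{i\in E}\alpha_is_i .$$

By d), $\alpha_l\ne0$ for some $l\in E$. Thus $B=(E\setminus\{l\})\cup\{j,k\}$ is a basis. Substituting (14) in the identity, and using $s_k(y)=\alpha_js_j(y)$, gives

$$\alpha_l\,s_l(y')=(\pi(t_j)-\pi(t_k))\,s_k(y).$$

Here $s_l(y')\ge0$ and $s_k(y)>0$. The numbers $t_j,t_k$ are arbitrary and may be interchanged, so $\pi$ is a constant $1/p$. Integration shows that $-\theta'$ is a multiple of $s^{-p}$, and $\theta(0+)=+\infty$ forces $p\ge1$. This is ii).

*(Necessity, without a Degenerate Vertex):* Write $\mathcal S$ as a series composition of as many factors as possible. No slack is constant, so each factor is a parallel composition of two spaces $\mathcal S_1,\mathcal S_2$. Let these have $m_1,m_2$ coordinates and dimensions $n_1,n_2$, where $m_k\ge n_k+1$.

The factor has dimension $n_1+n_2+1$, and a vertex coming from $\mathcal S_1$ has at least $n_1+m_2$ zero slacks. Nondegeneracy forces $m_2=n_2+1$, and likewise $m_1=n_1+1$. Each factor is therefore a simplex.

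In the limit (12), the matrix (11) becomes $\sum_{i\in B}(2-\kappa(t_i))a_ia_i^T$. Hence $\kappa\le2$.

Now fix all $t_j$, take all $D_j=1$, and let $y$ tend to a relative interior point of facet $i$. Then $\rho_i\to0$, while the other $\rho_j$ have positive limits. By (13), $a_i^Td/\rho_i\to-\infty$, and the other such ratios stay bounded. If $\kappa(t_i)<0$, the $i$th coefficient in (11) tends to $-\infty$ while the rest are bounded, contradicting convexity. Thus $\kappa\ge0$, and i) holds. ∎

*Remark:* Blow-up at the boundary cannot be dispensed with. Let $\phi$ instead be any continuous, strictly convex function on $Y$, such as the negative entropy. Then $\nabla V=\eta$ is continuous. Since $\eta(0)$ cannot maximize both $z^Ty$ and $-z^Ty$ for $z\neq0$, some $z$ has $g(1)>0$. If $U$ were convex, the function $th(z)-V(tz)$ would have derivative $g(t)/t\ge g(1)/t$ for $t\ge1$. But this function is at most $\max_Y\phi$. So $U$ is never convex for such a regularizer, which explains the nonconvexity seen in the logit example of [6].

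## VI. Some Examples

*Example 1:* In a matrix game, let $\zeta_i(x)$ be the maximizer's expected payoff from column $i$. With the unweighted logarithmic barrier, column $i$ is played with probability $r/(u-\zeta_i(x))$, where $u$ makes the probabilities sum to one. This is the inverse gap weighting familiar from contextual bandits [19]. The resulting payoff is $u-mr$, and (6) reduces to

$$\min_{x\in X,\ u}\ u-mr\quad\text{subject to}\quad\sum_{i=1}^m\frac r{u-\zeta_i(x)}\le1,\qquad u>\max_i\zeta_i(x).$$

*Example 2:* One redundant inequality is enough for failure. Describe $Y=[0,1]$ by $y\ge0$, $y\le1$ and $y\le2$, and let

$$\phi(y)=-\log y-\log(1-y)-w\log(2-y).$$

Formula (10) gives $U'=(D_2+2D_3)/(D_1+D_2+D_3)$, where $D_1=1/y^2$, $D_2=1/(1-y)^2$ and $D_3=w/(2-y)^2$. This lies in $Y$ exactly when $D_3\le D_1$. The coefficients in (11) are $2D_is_i(U')/s_i(y)$. Together with (5), this shows that $U$ is convex if and only if $w\le1$.

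Take $w=4$, $X=[0,1]$ and $f(x,y)=x(y-27/26)$. Then $\max_yf=-x/26$, so the min–max solution is $x=1$. At $y=3/4$ we find

$$z=\frac{88}{15},\qquad H=\frac{4576}{225},\qquad U'=\frac34+\frac{15}{52}=\frac{27}{26},\qquad H^2U''\approx3.94.$$

Hence $x^r=88r/15$ is a strict local minimizer of (3) for all $r<15/88$, and it tends to $0$.

*Example 3:* For $\theta(s)=e^{1/s}$, both $s^{-2}e^{1/s}$ and $s^2e^{-1/s}$ are convex. By Theorem 4, this term preserves convexity on simplices and boxes. It fails on the pyramid over a square for some weights and scalings, although every power barrier succeeds there.

## VII. Conclusion

For a linear maximizer with a fixed polytope, we have determined when the Stackelberg approximation with a separable barrier is convex for all weights and scalings. On series–parallel systems with a power barrier, the best strategy against the smoothed maximizer is given by the convex program (6). On other systems, the augmented objective of [1] protects against false local solutions and against computational hardness.

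The quantifier over weights matters: Example 2 shows that particular weights can give convexity outside the series–parallel class. We have not characterized these weights. Nor have we treated nonlinear constraints or constraints coupling the two players.
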